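# Bargaining in Multi-Player One-Way Games: A Sharp Threshold for the Coase Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much welfare voluntary bargaining can guarantee when $n$ players impose externalities on one another. We study finite games with independent private values and nonnegative payoffs. Mechanisms must be Bayes-Nash incentive compatible, budget-balanced, and interim individually rational with respect to a given equilibrium without payments. The worst-case ratio between the optimal expected welfare and that of the best such mechanism is $\Theta(n^{3/2}/\sqrt{\log n})$. Near-efficiency has a threshold at $n^{3/2}$. If the optimum is at least $K(\varepsilon)\,n^{3/2}$ times the equilibrium welfare, some mechanism attains a $1-\varepsilon$ fraction of it. If that factor is replaced by any $o(n^{3/2})$, the attainable fraction can tend to zero. The positive results allow arbitrary dependencies between players, and the negative results already hold in one-way games, whose dependencies are acyclic. When the dependency graph has bounded degree, a constant fraction of the optimum is attainable for any number of players.

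## 1 Introduction

Coase (1960) argued that parties who affect one another can bargain their way to an efficient outcome. With private information, exact efficiency is impossible even for two parties (Myerson and Satterthwaite, 1983). The remaining question is quantitative: how much of the optimal welfare can an agreement secure, if everybody must consent and nobody outside pays for it?

Abeliuk, Berbeglia and Van Hentenryck (2015) raised this question for *one-way games*, in which one player affects a second and is not affected in return. They proved an impossibility theorem and gave a distribution-dependent guarantee for a single-offer mechanism. Their motivating applications, such as the restoration of interdependent infrastructures, involve many parties. They left open the extension to several players and to acyclic networks of dependencies.

This paper gives tight answers in terms of the number $n$ of players. We consider all finite games with independent private values and nonnegative payoffs. Each player's outside option is her interim payoff in a fixed equilibrium without payments, and a broker who knows the prior enforces the agreement. Our results are as follows.

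- The best incentive-compatible, individually rational and budget-balanced mechanism always attains an $\Omega(\sqrt{\log n}/n^{3/2})$ fraction of the optimal welfare (Theorem 3). This is tight for one-way games (Theorem 1).
- Bargaining attains a $1-\varepsilon$ fraction of the optimum whenever the price of anarchy without payments is at least $K(\varepsilon)n^{3/2}$ (Theorem 2). No $o(n^{3/2})$ bound suffices, even to secure a constant fraction (Theorem 1).
- If the dependency graph has maximum degree $\Delta$, the ratio is $O(\Delta^4)$, whatever the number of players (Theorem 4).

The exponent $3/2$ comes from two frictions that multiply. *Holdout* costs a factor $n$: to obtain everybody's consent, the broker may have to pay $n$ times the equilibrium welfare. *Free riding* costs a factor $\sqrt n$: she may be able to collect only a $1/\sqrt n$ share of the value created. She recovers a factor $\sqrt{\log n}$ by proceeding only when contributions are unusually high.

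The main work is to show that no game is worse. Types are arbitrary payoff tables, so the one-dimensional theory of virtual values does not apply. Moreover, a failed negotiation carries information, which can destroy the equilibrium that serves as the outside option. Our mechanisms resample some players' types so that every player whose fallback report is used faces exactly the prior.

Section 2 defines the games and Section 3 reviews earlier work. Section 4 proves the impossibility result. Section 5 presents the mechanisms, and Section 6 derives their guarantees. Section 7 treats sparse dependencies.

## 2 Multi-Player One-Way Games

There are $n\ge2$ players. Player $i$ has a finite action set $\mathcal S_i$, a finite type set $\Theta_i$, and a payoff function $u_i:\mathcal S\times\Theta_i\to\mathbb R_{\ge0}$, where $\mathcal S=\prod_i\mathcal S_i$. Types are private and drawn independently from commonly known distributions $f_i$ with full support. Players are risk-neutral and have quasi-linear utilities. The word *game* always includes these assumptions.

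**Definition 1.** The *dependency graph* has an arc $j\to i$, for $j\ne i$, if $u_i$ depends on $s_j$ for some type of $i$. A game is *one-way* if this graph is acyclic.

For $n=2$, this is the notion of Abeliuk et al.

Fix a Bayes-Nash equilibrium $s^N$, possibly mixed, of the game without payments. Write $s^N(\tau)$ for the action profile played at the type profile $\tau$, and let $r_i(\theta_i)$ be the interim equilibrium payoff. Then

$$\mathbb E_{\tau_{-i}\sim f_{-i}}\big[u_i(s^N(\tau_i,\tau_{-i}),\theta_i)\big]\le r_i(\theta_i)\quad\text{for all }\tau_i,\text{ with equality for }\tau_i=\theta_i. \tag{1}$$

We use the notation

$$W=\max_s\sum_j u_j(s,\theta_j),\qquad W_{-i}=\max_s\sum_{j\ne i}u_j(s,\theta_j),\qquad M_i=\max_s u_i(s,\theta_i),$$

and $w_i=W-W_{-i}$. If $s^*$ attains $W$, then $w_i\le u_i(s^*,\theta_i)$. Together with nonnegativity of payoffs, this gives

$$(M_i-W_{-i})^+\le w_i\le M_i,\qquad \sum_i w_i\le W. \tag{2}$$

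**Definition 2.** Let $\mathrm{OPT}=\mathbb E[W]$ and $\mathrm{EQ}=\sum_i\mathbb E[r_i]$. The *price of anarchy without payments* is $\mathrm{OPT}/\mathrm{EQ}$.

We assume $\mathrm{OPT}>0$. All our ratios are ratios of expectations, whereas Abeliuk et al. take the expectation of a ratio.

**Example 1 (the river).** Fix an integer $k\ge2$ and a real $L\ge1$, and let $\xi=k^{-4}$. There are $k$ upstream players, ordered along a river, and $k$ downstream players.

Each upstream player chooses to *take* the water or to *pass*. For player $j$, put $\ell=k+1-j$ and

$$q_j=\frac{2\ell-1}{\ell^2},\qquad c_j=L\Big(1+\frac{\ell}{k}\Big).$$

She is *high* with probability $q_j$ and *low* otherwise. Player $k$ is always high. A high player earns $q_jc_j$ if she is the first to take. In addition, a high player earns $\xi$ for taking and a low player earns $\xi$ for passing.

Each downstream player $i$ has a single action and a uniform type $\theta_i\in\{0,1\}$. She earns $\theta_i$ if all upstream players pass. All other payoffs are zero.

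This game is one-way. Taking is strictly dominant for high types and passing is strictly dominant for low types, so the equilibrium is unique. Let $J$ be the first high player. Since $1-q_j=(\ell-1)^2/\ell^2$, we have $\Pr[J\ge j]=\ell^2/k^2$ and $\Pr[J=j]=(2\ell-1)/k^2$. Thus $\Pr[J=j]\,q_j\le4/k^2$, and

$$\mathrm{EQ}=\mathbb E[q_Jc_J]+k\xi\le\frac{9L}{k},\qquad \mathrm{OPT}\ge\frac k2. \tag{3}$$

## 3 Related Work

Both frictions are classical. Rob (1989) and Mailath and Postlewaite (1990) showed that voluntary pollution settlements and public projects can break down as the population grows. Kominers and Weyl (2010) study holdout among sellers of complements. The $1/\sqrt n$ bound on a typical player's influence appears in Al-Najjar and Smorodinsky (2000). Our lower bound combines these phenomena in one game. On the positive side, Neeman (1999) and Segal and Whinston (2011) identify default allocations from which efficient bargaining is possible. Here the default is an arbitrary equilibrium, which the designer does not choose.

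Approximation guarantees under budget balance have mostly concerned markets. Examples are Blumrosen and Dobzinski (2014) and Liu, Qin and Wang (2026) for welfare, and Deng et al. (2022) and Bergemann et al. (2026) for gains from trade. The last paper obtains the tight fraction $1/2$ in additive multidimensional markets with downward-closed constraints. In such markets a reluctant trader can be left out while the others proceed. Externalities remove this possibility. Kleinberg and Yuan (2013) prove a tight revenue-to-welfare ratio of order $1/\sqrt n$ for single-parameter environments, under boundedness assumptions and with zero outside options. We know of no earlier tight welfare bound for general games with equilibrium outside options.

Several of our tools have precedents. Quadratic fees come from quadratic voting (Goeree and Zhang, 2017; Lalley and Weyl, 2018). Resampling types while preserving their distribution is used by Hartline and Lucier (2010). Celik and Peters (2011) study the information conveyed by rejecting a mechanism. Correia-da-Silva (working paper) and Balzer and Schneider (2023) use spurious rejections and garbled signals to control beliefs after a veto.

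## 4 Bayesian-Nash Mechanisms

A direct mechanism maps reported types to a lottery over $\mathcal S$ and to transfers $t_i$ paid to the players. Let $U_i(\theta_i)$ be the interim utility of a truthful player, transfers included.

**Definition 3.** A mechanism is *incentive compatible* (IC) if truthful reporting is a Bayes-Nash equilibrium. It is *individually rational* (IR) if $U_i(\theta_i)\ge r_i(\theta_i)$ for all $i$ and $\theta_i$. It is *budget-balanced* (BB) if $\sum_it_i=0$ at every report profile. The *second best* $\mathrm{SB}$ is the largest expected welfare of an IC, IR and BB mechanism.

The maximum exists because this is a feasible, bounded, finite linear program. Playing $s^N$ without transfers shows that $\mathrm{SB}\ge\mathrm{EQ}$.

Call $\Pi=-\mathbb E\sum_it_i$ the *surplus* of a mechanism. Its expected welfare equals $\sum_i\mathbb E[U_i]+\Pi$. The next lemma is the standard balancing argument of d'Aspremont and Gérard-Varet (1979).

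**Lemma 1.** If an IC and IR mechanism has $\Pi\ge0$, then $\mathrm{SB}$ is at least its expected welfare. In particular, $\mathrm{SB}\ge\Pi$ and $\mathrm{SB}\ge\sum_i\mathbb E[U_i]$.

*Proof.* Let $\bar t_i(\theta_i)$ be the interim transfers. Replace $t_i$ by

$$\bar t_i(\theta_i)-\frac1{n-1}\sum_{j\ne i}\big(\bar t_j(\theta_j)-\mathbb E\bar t_j\big)+\frac\Pi n .$$

These transfers sum to zero. By independence, every interim transfer rises by the constant $\Pi/n$. ∎

### 4.1 Impossibility Result

**Theorem 1.** For all sufficiently large $n$, there are $n$-player one-way games with a unique equilibrium, and at most two actions and two types per player, as follows.

(a) There are such games with $\mathrm{OPT}/\mathrm{SB}=\Omega(n^{3/2}/\sqrt{\log n})$.

(b) For every positive sequence $P_n=o(n^{3/2})$, there are such games with $\mathrm{OPT}/\mathrm{EQ}\ge P_n$ and $\mathrm{SB}/\mathrm{OPT}\to0$.

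*Proof.* Take the river with $k=\lfloor n/2\rfloor$. If $n$ is odd, add a player with one action and zero payoff; IR makes her expected transfer nonnegative. Fix an IC, IR and BB mechanism. Let $X_j$ indicate that $j$ is high and is the first to take, and let $Y$ indicate that all upstream players pass.

Consider an upstream player $j$. By IR, the interim transfer of her high type is at least

$$q_jc_j\big(\Pr[J\ge j]-\mathbb E[X_j\mid j\text{ high}]\big)=c_j\big(\Pr[J=j]-\mathbb E X_j\big).$$

By IC, her low type receives at least as much as her high type, minus $\xi$. Hence

$$\mathbb E t_j\ge c_j\big(\Pr[J=j]-\mathbb EX_j\big)-\xi .$$

Consider a downstream player $i$, and let $y^\theta=\mathbb E[Y\mid\theta_i=\theta]$. By IR, type $0$ receives at least $0$. By IC, type $1$ receives at least $y^0-y^1$. Hence $\mathbb Et_i\ge-\mathbb E[(2\theta_i-1)Y]$.

Put $Z=\sum_{i\text{ downstream}}(2\theta_i-1)$. Summing these bounds and using BB gives

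$$\mathbb E\Big[c_J-\sum_jc_jX_j\Big]\le\mathbb E[YZ]+k^{-3}.$$

The $c_j$ decrease in steps of $L/k$ down to $L+L/k$, and $X_j=1$ requires $j\ge J$. The expression in the left-hand expectation is therefore at least $LY+\frac Lk(1-X_J)$. So

$$\frac Lk\Pr[X_J=0]\le\mathbb E[Y(Z-L)]+k^{-3}. \tag{4}$$

(a) Let $L=\sqrt{8k\ln k}$. Hoeffding's inequality gives $\Pr[Z>L]\le k^{-4}$, so the right side of (4) is at most $2k^{-3}$. Thus $\Pr[X_J=0]\le2/(k^2L)$. Apart from the payoffs $\xi$, welfare equals $q_Jc_J$ when $X_J=1$ and never exceeds $2L+k$. Therefore

$$\mathrm{SB}\le\mathrm{EQ}+\frac{2(2L+k)}{k^2L}\le\frac{15L}k .$$

By (3), $\mathrm{OPT}/\mathrm{SB}\ge k^2/(30L)$, as required.

(b) Let $L=\min\{k^{3/4},k^2/(18P_n)\}$. Then $L/k\to0$ and $L/\sqrt k\to\infty$, and (3) gives $\mathrm{OPT}/\mathrm{EQ}\ge P_n$. By (4), $L\,\mathbb EY\le\mathbb E|Z|+k^{-3}\le2\sqrt k$. The expected welfare is at most $3L+k\,\mathbb EY$, so

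$$\frac{\mathrm{SB}}{\mathrm{OPT}}\le\frac{6L}k+\frac{4\sqrt k}L\to0. \qquad ∎$$

## 5 Buyout Mechanisms

From now on the dependency graph is arbitrary. Fix $\delta\in(0,1/4]$ and set

$$p_i=\frac n\delta\,\mathbb E[r_i],\qquad C=\sum_ip_i=\frac n\delta\,\mathrm{EQ}.$$

A type is *ordinary* if $r_i(\theta_i)\le p_i$. By Markov's inequality, a player fails to be ordinary with probability at most $\delta/n$.

A *deal rule* selects an action profile and nonnegative payments from type reports. Truthful reporting must be dominant and must yield nonnegative net payoffs. Unless stated otherwise we use VCG with Clarke payments. It selects an optimal profile, leaves player $i$ with $w_i$, and collects $W-\sum_iw_i$.

A *buyout protocol* has a finite set $B\ni0$ of bids, nonnegative fees with fee $0$ for bid $0$, and a number $\lambda\in[0,1]$. It runs as follows.

1. Each player privately sends a *message*, which is a bid or a *veto*. She also sends two type reports, one for a deal and one for a fallback.
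2. Each player $i$ who bids receives $\lambda p_i$ and pays the fee for her bid.
3. The broker runs a lottery that depends on the messages but not on the type reports. It results in a *deal*, possible only if nobody vetoed, or in a *fallback*.
4. In a deal, the deal rule is applied to the deal reports.
5. In a fallback, the lottery *replaces* some bidders $j$ by substitute types $\tau_j$. The other players, including all vetoers, are *kept*, and for them $\tau_j$ is the fallback report. The profile $s^N(\tau)$ is played.

A profile $\alpha$ of mixed message strategies is *admissible* if ordinary types never veto. Under an admissible profile, the event $\mathcal E$ that nobody vetoes has probability at least $1-\delta$. The broker tunes the protocol to an admissible forecast $\alpha$. We require $\lambda$, the lottery and the deal rule to depend continuously on $\alpha$.

**Definition 4.** A protocol is *opaque* if the following hold for every admissible $\alpha$ and every $i$, when the other players follow $\alpha$ and report truthfully.

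- **(O1)** Whatever message $i$ sends, conditional on a fallback in which she is kept, $\tau_{-i}$ has law $f_{-i}$.
- **(O2)** If $i$ bids $0$, a fallback in which she is kept has probability at least $1-\lambda$.

**Lemma 2.** For an opaque protocol there is an admissible $\alpha$ which, with truthful reports, is a Bayes-Nash equilibrium of the protocol tuned to $\alpha$. The induced direct mechanism is IC and IR. Its surplus is at least the expected sum of fees and deal payments, minus $\lambda C$.

*Proof.* Fix an admissible $\alpha$ and suppose that the others follow it and report truthfully. Whatever message $i$ sends, a truthful deal report is optimal. Her fallback report matters only when she is kept, so a truthful one is optimal by (O1) and (1).

A veto gives exactly $r_i(\theta_i)$. Bid $0$ gives at least $(1-\lambda)r_i(\theta_i)+\lambda p_i$, which is at least $r_i(\theta_i)$ for an ordinary type. So every ordinary type has a best response other than the veto.

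Map $\alpha$ to the set of admissible profiles in which every type best responds to $\alpha$ in the protocol tuned to $\alpha$. The domain is a product of simplices. The values are nonempty and convex, and the graph is closed because payoffs are continuous in $\alpha$. Kakutani's theorem gives a fixed point.

The direct mechanism plays this equilibrium on behalf of the reported types, so it is IC. It is IR because the veto is always available. The broker pays out at most $\lambda C$. ∎

Our protocols share two devices.

- A vetoer receives an independent *dummy bid*, drawn from the law under $\alpha$ of her bid conditional on not vetoing. We write $b_i$ for the real or dummy bid.
- The *mask* $\tau_i^*$ of a vetoer is her fallback report. The mask of a bidder is an independent draw from the law under $\alpha$ of her type conditional on not vetoing.

Suppose that $i$ follows $\alpha$ and reports truthfully. Whether or not she vetoes, $b_i$ has the same conditional law and is conditionally independent of $\tau_i^*$. Hence:

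> **(M)** The mask $\tau_i^*$ has law $f_i$, and $b_i$ is independent of the pair consisting of $\tau_i^*$ and the indicator that $i$ vetoes.

The variables belonging to different players are independent.

### 5.1 The Purchase Mechanism

The first protocol handles games in which individual players have very large stakes. The bids are $0$ and $1$, and the fee for bid $1$ is $2C$. Let $\rho_i=\Pr_\alpha[b_i=1]$ and $\lambda=1-\prod_i(1-\rho_i)$.

1. If some $b_i=1$, there is a deal when nobody vetoed. Otherwise there is a fallback with $\tau=\tau^*$.
2. If $b=0$, there is a fallback. Independently, each bidder $i$ is replaced with probability $\rho_i$, by a draw of her type conditional on her bidding $1$.

The probability that bidder $i$ is replaced by $\theta_i$ in step 2 is $f_i(\theta_i)\alpha_i(1\mid\theta_i)/\Pr[i\text{ bids}]$. This is continuous in $\alpha$, also at $\rho_i=0$.

**Lemma 3.** With any deal rule, the purchase protocol is opaque and its equilibrium from Lemma 2 has nonnegative surplus. Moreover:

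(a) For $\delta=1/4$ and every $i$, we have $\mathrm{SB}\ge\frac34\,\mathbb E(M_i-3C)^+$.

(b) If $\delta\le1/10$ and $\Pr[W>m]\le4\delta$, then $\mathrm{SB}\ge(1-5\delta)\sum_i\mathbb E(M_i-m-4C)^+$.

*Proof.* In step 2, conditioning on $b_j=0$ changes neither the probability that $j$ vetoed nor the law of her type if she did. If she did not, $\tau_j$ has law

$$(1-\rho_j)\,\mathrm{Law}(\theta_j\mid j\text{ bids }0)+\rho_j\,\mathrm{Law}(\theta_j\mid j\text{ bids }1).$$

This is the law of $\theta_j$ conditional on not vetoing. So the $\tau_j$ are independent with laws $f_j$. By (M), the same is true of the masks conditional on any $b$.

A vetoer is always kept. A bidder is kept exactly when $b=0$ and her own coin does not replace her, which has probability $1-\lambda$ if she bids $0$. This proves (O1) and (O2). The expected fees are $2C\sum_i\Pr[i\text{ bids}]\rho_i\ge C\sum_i\rho_i\ge\lambda C$, so the surplus is nonnegative.

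(a) Use the deal rule that selects $i$'s favorite profile without payments. By bidding $1$, she obtains a deal with probability at least $3/4$. So $U_i\ge\frac34M_i-2C\ge\frac34(M_i-3C)$. All utilities are nonnegative, and Lemma 1 applies.

(b) Use VCG. With probability at least $1-5\delta$, no other player vetoes and $W_{-i}\le m$. This event is independent of $\theta_i$. By (2), bidding $1$ shows that

$$U_i\ge(1-5\delta)(M_i-m)^+-2C\ge(1-5\delta)(M_i-m-4C).$$

Again $U_i\ge0$. Sum over $i$ and apply Lemma 1. ∎

### 5.2 The Voting Mechanism

The second protocol raises money when stakes are dispersed. The bids are $B=\{0,\eta,2\eta,\dots,\bar b\}$ with $\bar b\le1$, and the fee for bid $b_i$ is $\kappa b_i^2$. The broker uses a function $g:B^n\to[0,1]$, continuous in $\alpha$, that is nondecreasing and $\Lambda$-Lipschitz in each coordinate.

With probability $g(b)$ the protocol is *triggered*. There is then a VCG deal if nobody vetoed, and otherwise a fallback with $\tau=\tau^*$. The two versions of the protocol differ in what happens when it is not triggered.

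*Full version.* There is a fallback with $\tau=\tau^*$, and $\lambda=1$.

*Light version.* Put $\beta=\Lambda\bar b$ and $\lambda=2\beta$. This version requires $\mathbb Eg\le\beta$ and $(n+1)\beta\le1$. Define

$$D_j(b)=\mathbb E[g\mid b_1,\dots,b_j]-\mathbb E[g\mid b_1,\dots,b_{j-1}].$$

The remaining coordinates are integrated against their laws under $\alpha$, so $D_j$ is defined on all of $B^n$. There are $n+1$ fallback branches.

1. *Branch $j$*, for $j=1,\dots,n$, has probability $\beta-D_j(b)$. It sets $\tau_j=\tau_j^*$ and keeps everybody else.
2. *Branch $0$* has probability $1-n\beta-\mathbb Eg$ and keeps everybody.

These probabilities are nonnegative because $|D_j|\le\beta$. Together with $g(b)$ they sum to one, because $\sum_jD_j=g-\mathbb Eg$. The light version cancels the information carried by the trigger while disturbing one player at a time. This is why the broker need only pay a fraction $\lambda$ of the buyout price.

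**Lemma 4.** Both versions are opaque. In the light version, a bidder is kept with a probability that does not depend on her bid.

*Proof.* In a fallback with $\tau=\tau^*$, only vetoers are kept, and $\tau^*_{-i}$ is independent of $b$ by (M). This proves (O1) for such fallbacks and settles the full version.

In the light version, fix $i$. Branch $0$ is independent of everything else. Consider branch $j\ne i$, and condition on $\tau_j^*$ and on the types and bids of all players other than $j$. By (M), $b_j$ retains its law, and $D_j$ averages to zero over $b_j$. So branch $j$ has conditional probability $\beta$. Its occurrence is thus independent of the profile $\tau_{-i}$ that it uses, which has law $f_{-i}$.

In branch $i$, player $i$ is kept only if she vetoes. Then $b_i$ is a dummy bid and the same averaging applies. This proves (O1). A bidder is kept with probability $1-\beta-\mathbb Eg\ge1-\lambda$, which gives (O2). ∎

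To bound the surplus, let $\gamma:B^n\to\mathbb R_{\ge0}$ be a function, possibly depending on $\alpha$, such that

$$\gamma\le g,\qquad g(b+\eta e_i)-g(b)\ge\eta\,\gamma(b)\quad\text{whenever }b_i<\bar b. \tag{5}$$

Define

$$Q=\sum_i\mathbb E[b_i^2],\qquad R=W-\sum_{i:\,b_i=\bar b}w_i .$$

By (2), $R\ge0$.

**Lemma 5.** Let $0<Q_0\le n$ and $A>0$ satisfy $\eta\le\sqrt{Q_0/n}$ and $\Lambda\,\mathrm{EQ}\le A/4$. Suppose that $\mathbb E[\gamma(b)\mathbf 1_{\mathcal E}R]\ge A$ under every admissible $\alpha$ with $Q\le Q_0$. Then, for $\kappa=A/(12\sqrt{nQ_0})$, the equilibrium from Lemma 2 has surplus

$$\Pi\ge\frac A{24}\sqrt{\frac{Q_0}n}-\lambda C .$$

*Proof.* If $Q>Q_0$, the expected fees are at least $\kappa Q/2\ge\frac A{24}\sqrt{Q_0/n}$, and we are done. Assume $Q\le Q_0$.

Consider a type $\theta_i$ and one of her equilibrium bids $b_i<\bar b$. Raising it by $\eta$ has the following effects.

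- Her fee rises by $\kappa\eta(2b_i+\eta)$.
- Her expected payoff from deals rises by at least $\eta\,\mathbb E[\gamma(b)\,w_i\mathbf 1_{\mathcal E}\mid\theta_i,b_i,\ i\text{ bids}]$.
- Her expected payoff from triggered fallbacks does not fall, since $g$ is nondecreasing.
- Her expected payoff from fallbacks in which she is kept is unchanged, by Lemma 4.
- One branch remains: the untriggered fallback in the full version, or branch $i$ in the light version. At every $b$, its probability changes by at most $\Lambda\eta$. Before weighting by that probability, the profile $\tau_{-i}$ it uses has law $f_{-i}$ and is independent of $\tau_i^*$. By (1) and nonnegativity, she loses at most $\Lambda\eta\,r_i(\theta_i)$ here.

The deviation is not profitable, so

$$\mathbb E[\gamma(b)\,w_i\mathbf 1_{\mathcal E}\mid\theta_i,b_i,\ i\text{ bids}]\le\kappa(2b_i+\eta)+\Lambda r_i(\theta_i).$$

Average over the event that $i$ bids less than $\bar b$, and sum over $i$. Since $\sum_i\mathbb Eb_i\le\sqrt{nQ}$,

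$$\mathbb E\Big[\gamma(b)\mathbf 1_{\mathcal E}\sum_{i:\,b_i<\bar b}w_i\Big]\le\kappa\big(2\sqrt{nQ}+n\eta\big)+\Lambda\,\mathrm{EQ}\le\frac A2 .$$

As $g\ge\gamma$, the expected VCG payments are at least

$$\mathbb E\Big[\gamma(b)\mathbf 1_{\mathcal E}\Big(R-\sum_{i:\,b_i<\bar b}w_i\Big)\Big]\ge\frac A2 .$$

This exceeds $\frac A{24}\sqrt{Q_0/n}$, and Lemma 2 completes the proof. ∎

## 6 Price of Anarchy

We choose between the two protocols by truncating payoffs. For $T>0$, let

$$W^T=\max_s\sum_i\min\{u_i(s,\theta_i),T\},\qquad X^T=\sum_i(M_i-T)^+ .$$

**Lemma 6.** We have $W^T\le W\le W^T+X^T$ and $\operatorname{Var}(W^T)\le T\,\mathbb E[W^T]$.

*Proof.* The first claim is immediate. Let $F$ be a function of independent variables, and let $F_i$ not depend on the $i$-th variable. The Efron–Stein inequality states that $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). Apply it with $F=W^T$ and $F_i=W^T_{-i}$, the truncated optimum without $i$. By (2) for the truncated payoffs, the differences lie in $[0,T]$ and sum to at most $W^T$. ∎

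### 6.1 The Threshold for Near-Efficiency

The *plain buyout* is the full version of the voting protocol with $B=\{0\}$ and $g\equiv1$. It runs VCG unless somebody vetoes.

**Lemma 7.** The plain buyout has surplus at least $-C$ and expected welfare at least $(1-3\delta)\mathrm{OPT}-2\,\mathrm{EQ}$.

*Proof.* The surplus bound is Lemma 2. A type that vetoes in equilibrium weakly prefers this to bidding. By (2), it therefore satisfies $r_i\ge(1-\delta)M_i-\mathrm{OPT}$, so $M_i\le2(r_i+\mathrm{OPT})$. Also $W\le M_i+W_{-i}$, and $W_{-i}$ is independent of $i$'s message. The welfare lost to vetoes is thus at most

$$\sum_i\mathbb E\big[\mathbf 1_{\{i\text{ vetoes}\}}(M_i+W_{-i})\big]\le2\,\mathrm{EQ}+3\delta\,\mathrm{OPT}. \qquad ∎$$

**Theorem 2.** Let $\varepsilon\in(0,1)$ and $K(\varepsilon)=96(13/\varepsilon)^{9/2}$. For every $n$-player game and every equilibrium,

$$\mathrm{OPT}\ge K(\varepsilon)\,n^{3/2}\,\mathrm{EQ}\quad\Longrightarrow\quad\mathrm{SB}\ge(1-\varepsilon)\,\mathrm{OPT}.$$

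*Proof.* Normalize $\mathrm{OPT}=1$ and let $\delta=\varepsilon/13$. The hypothesis says that

$$C\le\frac{\delta^{7/2}}{96\sqrt n}. \tag{6}$$

In particular, $4C\le\delta$ and $\mathrm{EQ}\le\delta^2/4$.

*Case 1: $\Pr[W>\delta]\le4\delta$.* Let $T=2\delta$ and $\mu=\mathbb E[W^T]$. Then $\Pr[W^T\le T]\ge1/2$. If $\mu>T$, Lemma 6 gives $(\mu-T)^2/2\le T\mu$. In either case $\mu\le4T$, so $\mathbb E[X^T]\ge1-8\delta$. Lemma 3(b) with $m=\delta$ yields

$$\mathrm{SB}\ge(1-5\delta)(1-8\delta)\ge1-\varepsilon .$$

*Case 2: $\Pr[W>\delta]>4\delta$.* Use the full voting protocol with $\bar b=1$, $Q_0=\delta$, and $\eta\le\sqrt{\delta/n}$ the reciprocal of an integer. Put $Z=\sum_i(b_i-\mathbb Eb_i)$ and

$$g=\min\Big\{1,\Big(\frac12+\frac Z4\Big)^+\Big\},\qquad\Lambda=\frac14,\qquad\gamma=\frac14\,\mathbf 1_{\{|Z|\le1\}} .$$

These satisfy (5). Suppose $Q\le\delta$. Each of the following events then has probability at most $\delta$: that $|Z|>1$, that some $b_i=1$, and that somebody vetoes. So with probability at least $\delta$, none of them occurs and $R=W>\delta$. Hence $\mathbb E[\gamma\mathbf 1_{\mathcal E}R]\ge\delta^2/4$.

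Lemma 5 applies with $A=\delta^2/4$ and gives surplus at least $\delta^{5/2}/(96\sqrt n)-C$. Run this mechanism with probability $\delta$, and the plain buyout otherwise. The mixture is IC and IR, and its surplus is nonnegative by (6). By Lemmas 1 and 7,

$$\mathrm{SB}\ge(1-\delta)(1-4\delta)\ge1-\varepsilon. \qquad ∎$$

Theorems 1(b) and 2 show that $n^{3/2}$ is the exact order of the threshold for every fixed $\varepsilon\in(0,1)$.

### 6.2 The Worst-Case Ratio

Since $\mathrm{SB}\ge\mathrm{EQ}$, Theorem 2 already gives $\mathrm{OPT}/\mathrm{SB}=O(n^{3/2})$. The light protocol closes the remaining gap to Theorem 1(a).

**Theorem 3.** There is a universal constant $c>0$ such that, for every $n$-player game and every equilibrium,

$$\mathrm{SB}\ge c\,\frac{\sqrt{\ln n}}{n^{3/2}}\,\mathrm{OPT}.$$

*Proof.* By the preceding remark we may assume that $n$ is large. All asymptotic estimates below depend on $n$ alone. Normalize $\mathrm{OPT}=1$, take $\delta=1/4$, so that $C=4n\,\mathrm{EQ}$, and set

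$$Q_0=\frac{\ln n}{60},\qquad\sigma=\frac{\sqrt{Q_0}}{720\,n^{3/2}},\qquad T=n^{-2/5},\qquad\rho=n^{-1/10}.$$

Suppose for contradiction that $\mathrm{SB}<\sigma$. Then $\mathrm{EQ}<\sigma$ and $3C\le T$. Summing Lemma 3(a) over the players gives

$$\mathbb E[X^T]\le\tfrac43n\sigma\le T. \tag{7}$$

*The protocol.* Use the light version with $\bar b=\rho$, $\eta=\rho/n$, $\Lambda=1/(2n\rho)$, and

$$Y(b)=\rho\,\frac{\exp(\sum_ib_i)}{\mathbb E\exp(\sum_ib_i)},\qquad g=\Lambda\min\{1,Y\},\qquad\gamma=\Lambda Y\mathbf 1_{\{Y\le1/2\}} .$$

The function $g$ is nondecreasing and $\Lambda$-Lipschitz in each coordinate. Condition (5) holds because $1+\eta\le e^\eta\le2$. We have $\beta=1/(2n)$ and $\mathbb Eg\le\Lambda\rho=\beta$. So the protocol is well defined, with $\lambda=1/n$.

To apply Lemma 5, fix an admissible $\alpha$ with $Q\le Q_0$.

*The variable $Y$ rarely exceeds $1/2$.* For $b_i\in[0,1]$,

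$$\frac{\mathbb Ee^{2b_i}}{(\mathbb Ee^{b_i})^2}\le1+\mathbb E(e^{b_i}-1)^2\le1+3\,\mathbb Eb_i^2 .$$

By independence, $\mathbb EY^2\le\rho^2e^{3Q_0}=\rho^{3/2}$. Hence $\mathbb E[Y\mathbf 1_{\{Y>1/2\}}]\le2\rho^{3/2}$. By (M), the event $\mathcal E$ is independent of $b$, so

$$\mathbb E\big[Y\mathbf 1_{\{Y\le1/2\}}\mathbf 1_{\mathcal E}\big]\ge\tfrac34\big(\rho-2\rho^{3/2}\big). \tag{8}$$

*The variable $R$ is rarely small.* By (7) and Lemma 6, $\mathbb E[W^T]\ge1-T$ and $\operatorname{Var}(W^T)\le T$. Chebyshev's inequality gives $\Pr[W<3/4]=O(T)$.

Let $H$ be the number of players with $b_i=\bar b$. Then $\mathbb EH\le Q_0/\rho^2$. By (2), $W-R\le TH+X^T$, whose expectation is $O(n^{-1/5}\log n)$. Markov's inequality now gives

$$\Pr[R<1/2]=O(n^{-1/5}\log n)=o(\rho). \tag{9}$$

*The surplus.* Since $R\ge0$ and $\gamma\le\Lambda$, estimates (8) and (9) give

$$\mathbb E[\gamma\mathbf 1_{\mathcal E}R]\ge\frac{\Lambda\rho}2\Big(\frac34-o(1)\Big)\ge\frac1{6n}.$$

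For large $n$ we also have $\Lambda\,\mathrm{EQ}\le1/(24n)$ and $\eta\le\sqrt{Q_0/n}$. Lemma 5 with $A=1/(6n)$ yields

$$\Pi\ge\frac{\sqrt{Q_0}}{144\,n^{3/2}}-\frac Cn=5\sigma-4\,\mathrm{EQ}>\sigma .$$

By Lemma 1, $\mathrm{SB}>\sigma$, a contradiction. ∎

**Corollary 1.** The supremum of $\mathrm{OPT}/\mathrm{SB}$ over $n$-player games and their equilibria is $\Theta(n^{3/2}/\sqrt{\log n})$. The same holds for the supremum over one-way games.

## 7 Sparse Dependencies

Acyclicity does not improve the order of the worst case, but sparsity does. In this section, degrees and distances refer to the undirected graph underlying the dependency graph.

**Theorem 4.** If the dependency graph has maximum degree $\Delta$, then for every number of players and every equilibrium,

$$\mathrm{OPT}\le14(1+\Delta^2)^2\,\mathrm{SB}.$$

*Proof.* Let $\Gamma_d(i)$ be the ball of radius $d$ around $i$. Then $|\Gamma_2(i)|\le1+\Delta^2$ and $|\Gamma_4(i)|\le1+\Delta^4$. Greedily color the players with at most $1+\Delta^4$ colors so that players of the same color are at distance at least $5$.

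Fix a color. The balls $\Gamma_2(i)$ centered at its players are disjoint. On each ball, define a local game by averaging payoffs over the equilibrium actions of the players outside it. The restriction of $s^N$ is an equilibrium of the local game, with the same interim payoffs $r_j$.

Run the purchase protocol in each local game, with $\delta=1/4$. Its buyout price is

$$C_i=4|\Gamma_2(i)|\sum_{j\in\Gamma_2(i)}\mathbb E[r_j].$$

Use the following deal rule, which has no payments. The center $i$ obtains her favorite actions on $\Gamma_1(i)$, and each $j\in\Gamma_2(i)\setminus\Gamma_1(i)$ plays $s_j^N(\tau_j^*)$. The center earns $M_i$ in a deal. As in Lemma 3(a), her utility is at least $\frac34(M_i-3C_i)^+$, and the local surplus is nonnegative. Players in none of the balls are assigned their equilibrium actions at their reported types, without transfers.

These mechanisms can be run together. No player outside $\Gamma_2(i)$ depends on an action in $\Gamma_1(i)$. The actions on $\Gamma_2(i)\setminus\Gamma_1(i)$ have their equilibrium joint law: they are determined by the masks when $b\ne0$ and by step 2 when $b=0$, and the proof of Lemma 3 covers both cases. So each ball, and each player in no ball, faces exactly the equilibrium distribution of the outside actions relevant to it, independently of its own types and reports. The combined mechanism is therefore IC and IR, with nonnegative surplus.

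By Lemma 1, $\mathrm{SB}\ge\frac34\sum_{i\text{ of this color}}\mathbb E(M_i-3C_i)^+$. Each player lies in at most $1+\Delta^2$ of the balls $\Gamma_2(i)$, so $\sum_iC_i\le4(1+\Delta^2)^2\mathrm{EQ}$. Summing over the colors,

$$\mathrm{OPT}\le\sum_i\mathbb E[M_i]\le\tfrac43(1+\Delta^4)\,\mathrm{SB}+12(1+\Delta^2)^2\,\mathrm{EQ}.$$

The claim follows from $\mathrm{EQ}\le\mathrm{SB}$. ∎

## 8 Discussion

In finite games with independent private values and nonnegative payoffs, holdout and free riding together account for the worst case of voluntary bargaining, up to a constant factor. Multidimensional types, heavy tails, cycles of dependencies and information leakage do not increase its order. Bargaining is nearly efficient once the equilibrium is bad enough, and the threshold is a price of anarchy of order $n^{3/2}$.

These are existence results. The mechanisms depend on the prior through a fixed point, and we make no claim that they can be computed efficiently. Participation is interim and is measured against the equilibrium without payments. Ex-post participation, or outside options in which the remaining players contract among themselves, would be different problems.

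Two quantitative questions remain open. We have not determined the best dependence of $K(\varepsilon)$ on $\varepsilon$. For maximum degree $\Delta$, Theorems 1 and 4 place the worst-case ratio between $\Omega(\Delta^{3/2}/\sqrt{\log\Delta})$ and $O(\Delta^4)$, and we do not know the correct exponent.
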